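# Tight Bounds for Monotone Submodular Stochastic Probing with Prices in Every Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Stochastic Probing with Prices (SPP)* we pay to learn whether an element is active, must keep it if it is, and wish to maximize a submodular function of the kept elements minus the payments. For monotone objectives, no constraints and $\beta\le 1$, Chugg and Maehara give a bi-criteria $(1-\mathrm e^{-\beta},\beta)$-approximation in adversarial order, and remark that friendlier orders do not seem to improve their algorithms. We show that this guarantee is optimal in random order, and even in the best order chosen in advance. The lower bound holds for coverage functions and unlimited computation. It survives $\Omega(\log n/\log\log n)$ adaptive passes, each in a newly chosen order. For monotone objectives under an arbitrary downward-closed constraint on the probed set, the optimal guarantee of such strategies is $(b/(1+b),\beta)$, where $b=\min\{\beta,1\}$. Finally, the exponential curve does not continue past $\beta=1$: there, the optimal guarantee for unconstrained coverage functions in adversarial order is $(1-1/(\mathrm e\beta),\beta)$.

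## 1 Introduction

Anyone who has hunted for an apartment knows that viewings are expensive, and that what is worth seeing next depends on what has been seen so far. One would rather plan the route than have it dictated by a hostile agent. It seems only fair that a well-planned route, with the freedom to skip stops along the way, should be worth something.

We show that for submodular objectives it can be worth nothing in the worst case. Our setting is the *Stochastic Probing with Prices (SPP)* model of Chugg and Maehara [7], who found it surprising that their algorithms gain nothing from a random or a chosen order. We construct instances on which no algorithm can use such an order to beat their guarantee.

### 1.1 Problem Formulation

We are given a set $\mathcal N$ of $n$ elements and a function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$. Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$. Each element $e$ lies in the *active* set $\mathcal A$ independently with probability $p_e$. Probing $e$ costs $\Delta_e\ge0$ and reveals whether $e\in\mathcal A$. If $P$ is the set of probed elements, then the *solution* is $S=P\cap\mathcal A$.

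An *outer constraint* requires $P$ to lie in a downward-closed family $\mathcal I_{\rm out}$. The model also allows an inner constraint on $S$, but we never impose one. An instance with neither constraint is *unconstrained*.

A strategy $\mathsf{Alg}$ has value $\mathsf{val}(\mathsf{Alg})=\mathbf E f(S)$ and cost $\mathsf{cost}(\mathsf{Alg})=\mathbf E\sum_{e\in P}\Delta_e$. Its *profit* is the difference. Let $\mathsf{Opt}$ be a fully adaptive strategy of maximum profit.

**Definition 1** ([7]). A strategy is an *$(\alpha,\beta)$-approximation* if its profit is at least $\alpha\,\mathsf{val}(\mathsf{Opt})-\beta\,\mathsf{cost}(\mathsf{Opt})$.

**Definition 2.** An *$r$-pass strategy* makes at most $r$ passes over $\mathcal N$. Before each pass it chooses an ordering of $\mathcal N$. The elements are then presented in this order, and it probes or skips each one. Every choice may be randomized, and may depend on the whole instance and on all outcomes seen so far. There is no limit on computation.

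A one-pass strategy can simulate any algorithm for adversarial order, for random order, or for an order chosen before the first probe. A *non-adaptive* strategy chooses $P$ in advance, and so can be run in any order.

### 1.2 Stochastic Probing

Without prices, SPP is the stochastic probing problem of Gupta and Nagarajan [10], whose online version is due to Feldman et al. [9]. Under an outer matroid, non-adaptive strategies obtain a $1-1/\mathrm e$ fraction of the optimum, and this is tight (Asadpour and Nazerzadeh [2]). Under general outer constraints, Gupta et al. [11] obtained $1/3$, and Bradac et al. [5] showed that the answer is $1/2$.

Both tight examples are solved by a one-pass strategy. One goes through disjoint groups in turn in [2], and through a directed acyclic graph in topological order in [5]. They therefore leave open whether adaptivity in a good fixed order closes the gap.

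Lower bounds for strategies that probe in few batches are known for covering problems [1] and for general adaptive submodular functions [8]. These do not apply to passes, since one pass may contain $n$ rounds of adaptivity. For additive values under downward-closed constraints, Rubinstein and Singla [14] and Zhang [18] recently separated adversarial, random and chosen orders, with a prophet as the benchmark.

### 1.3 Prices

In Weitzman's Pandora's box problem [17] a fixed order is optimal, and this remains true with submodular costs [3].

For SPP, Chugg and Maehara [7] build on Sviridenko et al. [15]. For $\beta\le1$ they give a $(\Gamma(1-\mathrm e^{-\beta}),\beta)$-approximation in adversarial order, where $\Gamma$ is the loss from contention resolution. Without constraints, $\Gamma=1$. Tang and Yuan [16] give a fully adaptive $(1-1/\mathrm e,1)$-approximation under a cardinality constraint.

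In the unconstrained problem with all $p_e=1$, Bodek and Feldman [4] show that $(1-\mathrm e^{-\beta},\beta)$ is the optimal polynomial-time guarantee for every $\beta\geq0$. Their lower bound counts value queries. With unlimited computation, their instances can be solved exactly in any order.

### 1.4 Our Results

Our main result is that the curve of [7] cannot be improved by any combination of computation, adaptive skipping and orders chosen in advance. Below, $\epsilon>0$ is arbitrary, and $\delta>0$ is a constant depending only on $\beta$ and $\epsilon$. All hard instances exist for arbitrarily large $n$.

**Theorem 1.** *Let $\beta>0$. There are unconstrained instances on which no strategy making at most $\delta\log n/\log\log n$ passes is a $(1-\mathrm e^{-\beta}+\epsilon,\beta)$-approximation. In these instances $f$ is a weighted coverage function, all $p_e$ are equal, and all $\Delta_e$ are equal. For $\beta\le1$, every unconstrained instance has a non-adaptive $(1-\mathrm e^{-\beta},\beta)$-approximation.*

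The same construction strengthens the lower bound of [2] from non-adaptive strategies to strategies with many passes.

**Corollary 1.** *There are instances with zero prices, a weighted coverage objective and an outer cardinality constraint on which every strategy making at most $\delta\log n/\log\log n$ passes has value at most $(1-1/\mathrm e+\epsilon)\,\mathsf{val}(\mathsf{Opt})$.*

For general outer constraints we determine the entire trade-off. This strengthens the lower bound of [5] in the same way, and extends it to prices.

**Theorem 2.** *Let $\beta>0$ and $b=\min\{\beta,1\}$. Every instance with a downward-closed outer constraint has a non-adaptive $(\frac b{1+b},\beta)$-approximation. There are such instances, with weighted coverage objectives, on which no strategy making at most $\delta\log n/\log\log n$ passes is a $(\frac b{1+b}+\epsilon,\beta)$-approximation.*

The fractional guarantee of [7] is stated for every $\beta$, and the deterministic problem follows $1-\mathrm e^{-\beta}$ for every $\beta$. One might therefore expect the loss of online SPP to decay exponentially as well. It does not.

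**Theorem 3.** *Let $\beta>1$. There are unconstrained instances, with weighted coverage objectives and a fixed, known arrival order, on which no strategy making one pass in that order is a $(1-\frac1{\mathrm e\beta}+\epsilon,\beta)$-approximation. Every unconstrained instance has a non-adaptive $(1-\frac1{2\beta},\beta)$-approximation. If $f$ is a weighted coverage function, it has a non-adaptive $(1-\frac1{\mathrm e\beta},\beta)$-approximation.*

The positive halves of these theorems are existence statements: the strategies are derived from $\mathsf{Opt}$, and we make no claim about running time. For $\beta>1$ and no constraints, we leave open the exact constant for general submodular functions, and the exact trade-off in random or chosen order. We do not determine the trade-off for non-monotone objectives or inner constraints.

### 1.5 Proof Techniques

We first build a *labyrinth*. This is a tree in which each node names a small pool of elements, and the active elements found there determine the next node. A fully adaptive strategy walks from the root to a leaf, collecting a *trail* of active elements.

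The difficulty is that a strategy which chooses the order could simply list the pools from the top down. We prevent this by drawing the pools of many consecutive depths from one common block of elements, in such a way that every ordering of the block spreads out almost every pool. A strategy with few passes then collects only a small part of any trail.

Next we define a coverage function under which the elements of a trail cover nearly disjoint sets. Any set that mostly avoids the trails does little better than independent random sets, by the Harris inequality. This gives the curve $1-\mathrm e^{-\beta}$. A variant of the function gives $\beta/(1+\beta)$.

The closest constructions are those of [14, 18], where later elements encode earlier choices through an error-correcting code. The random-order analysis of [18] also cuts time into intervals. Their layers are disjoint, so they can be presented in the helpful order. The shared blocks and the conversion to an unconstrained coverage function are what we add. The two properties of our pools are those of a design [13] and of a sampler [19]. The strategies in Section 5 adapt the Poisson argument of Calinescu et al. [6] and the random walk argument of [5, 11].

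## 2 Preliminaries

We write $f_T(e)=f(T\cup\{e\})-f(T)$. A *weighted coverage function* assigns to each element $e$ a subset $C_e$ of a finite weighted universe, and $f(S)$ is the weight of $\bigcup_{e\in S}C_e$.

Conditional on everything a strategy has seen, the unprobed elements are active independently with their original probabilities. In particular, $\Pr[e\in S]=p_e\Pr[e\in P]$.

Let $Y$ be a sum of independent Bernoulli variables. We use the following Chernoff bounds.

- If $\mathbf EY\le\mu\le a$, then $\Pr[Y\ge a]\le(\mathrm e\mu/a)^a$.
- If $\mathbf EY\le\mu$, then $\Pr[Y\ge2\mu]\le \mathrm e^{-\mu/3}$.
- If $\mathbf EY\ge\mu$ and $0<s<1$, then $\Pr[Y\le(1-s)\mu]\le \mathrm e^{-s^2\mu/2}$.

We also use the Harris inequality [12]: if $E_1,\dots,E_\ell$ are decreasing events of independent bits, then $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$.

## 3 The Labyrinth

### 3.1 Construction

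Fix $\gamma\in(0,1)$ with $1/\gamma$ an integer, and set
$$\theta=\gamma/30,\qquad d=4/(\theta\gamma).$$
Choose $p\le\theta$, with $\theta/p$ an integer, so small that
$$\zeta:=d\ln(2\mathrm e/p)\le\theta/(2p).$$
Let $\kappa=\lceil16\zeta/\gamma\rceil$. All of these are constants.

The remaining parameters grow with an integer $m$, and asymptotic notation refers to $m\to\infty$:
$$M=\frac{2m}p,\qquad R=\Big\lfloor\exp\Big(\frac{\gamma m}{4(\kappa+3)}\Big)\Big\rfloor,\qquad D=dR,\qquad k=dm,\qquad\Lambda=mD=kR.$$

We begin with the pools. The proof is a routine use of the probabilistic method and is in the Appendix.

**Lemma 1.** *For large $m$ there is a set $V$ of size $\nu\le \mathrm e^{\gamma m/4}$, with $\theta\nu$ an integer, and a family of $Z=\lfloor \mathrm e^{\zeta m}\rfloor$ subsets of $V$ of size $M$, called pools, such that:*

*(a) any two pools share at most $\kappa$ elements;*

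*(b) for every $W\subset V$ of size $\theta\nu$, at most $\nu$ pools have more than $2\theta M$ elements in $W$.*

We build a rooted tree of depth $D$ from the top down. Each node $v$ of depth less than $D$ receives a pool $P_v$, and each edge receives a *label*.

1. A node of depth $jd$, where $0\le j<R$, *opens* a fresh copy of $V$, called a *block of level $j$*. This node and its descendants of depth less than $(j+1)d$ receive distinct pools from that copy.
2. A node $v$ of depth less than $D$ has one child for each $m$-subset of $P_v$ that is disjoint from all labels on the path from the root to $v$. This subset labels the edge to the child.

There are enough pools, because a block serves at most $\sum_{i<d}\binom Mm^i\le\binom Mm^d\le \mathrm e^{\zeta m}$ nodes. Every node with a pool has a child, because $M-d\kappa\ge m$.

The ground set $\mathcal N$ is the disjoint union of the blocks, and every element is active with probability $p$. There are at most $Z^j$ blocks of level $j$, so $n\le\nu RZ^R$. Hence $\log n=O(mR)=O(R\log R)$, which gives
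$$R=\Omega(\log n/\log\log n).\tag{1}$$

A *trail* is the union of the labels on a root-to-leaf path. It has $k$ elements on each level, and $\Lambda$ in total. Let $\mathcal I_{\rm path}$ be the downward-closed family of sets contained in the blocks opened along a single root-to-leaf path.

The following fully adaptive strategy finds a trail.

**Walk.** Start at the root. At a node $v$, probe unprobed elements of $P_v$ until $m$ of them are found active, and move to the child labeled by these $m$ elements. Stop at a leaf, or when the pool runs out.

**Lemma 2.** *Walk respects $\mathcal I_{\rm path}$ and always has $|S|\le\Lambda$. For any constant $\eta>0$, with probability $1-o(1)$ its solution is a trail and it makes at most $(1+\eta)\Lambda/p$ probes.*

*Proof.* The first sentence is immediate. On arrival at $v$, at most $d\kappa$ elements of $P_v$ have been probed, by Lemma 1(a). The rest contain at least $3m/2$ active elements in expectation, so the pool runs out with probability at most $\mathrm e^{-m/12}$. Since $R\le \mathrm e^{m/16}$, we have $D\mathrm e^{-m/12}=o(1)$.

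The outcomes of successive probes are independent coins of bias $p$. The first $\lfloor(1+\eta)\Lambda/p\rfloor$ such coins contain $\Lambda$ successes with probability $1-o(1)$. ∎

### 3.2 Strategies with few passes

Call a set $S$ *scattered* if $|S\cap H|\le4\gamma\Lambda$ for every trail $H$. The goal of this subsection is the following.

**Lemma 3.** *With probability $1-o(1)$, the solution of an $R$-pass strategy is scattered or has at least $\Lambda/\gamma$ elements. The $o(1)$ term does not depend on the strategy.*

Fix the strategy and its random bits, and stop it as soon as $|S|=K:=\Lambda/\gamma$. It suffices to show that the solution of the stopped strategy is scattered with probability $1-o(1)$. A *step* is the presentation of one element.

The order of a pass splits each block into $1/\theta$ consecutive *windows* of $\theta\nu$ elements. Windows of different passes are regarded as distinct. An element *joins $S$ in window $W$* if it belongs to $W$ and joins $S$ during the pass of $W$. A node $v$ is *heavy* for $W$ if $|P_v\cap W|>2\theta M$, and *light* for $W$ otherwise.

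A node $v$ with a pool is *flagged* at a step if, at the end of that step, one of the following holds:

- **(F1)** $|S\cap P_v|>\kappa$;
- **(F2)** $S$ meets the block of $v$, and $v$ is heavy for a window of the current pass.

Let $\tau(v)$ be the first step at which $v$ or one of its descendants is flagged, and let $\tau(v)=\infty$ if there is none. Call $v$ *exposed* if $\tau(v)<\infty$. Note that $\tau$ is non-decreasing along every path from the root, and is infinite at the leaves.

Only few nodes are ever exposed, so we can rule out good luck at all of them at once.

**Lemma 4.** *With probability $1-o(1)$, every exposed node $v$ satisfies the following.*

*(G1) If $v$ is not the root, fewer than $\gamma m$ elements of the label on the edge into $v$ join $S$ after step $\tau(v)$.*

*(G2) For every window $W$ of the block of $v$ for which $v$ is light, fewer than $\gamma m$ elements of $P_v$ join $S$ in $W$ after step $\tau(v)$.*

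*Proof.* By Lemma 1(a), any $\kappa+1$ elements lie in the pool of at most one node. So at most $K^{\kappa+1}$ nodes are flagged by (F1). The solution meets at most $K$ blocks, and each block has at most $R/\theta$ windows. By Lemma 1(b), at most $KR\nu/\theta$ nodes are flagged by (F2). The number of exposed nodes is therefore at most
$$\Xi=D\,(K^{\kappa+1}+KR\nu/\theta).$$

List the exposed nodes in order of $\tau$, breaking ties by a fixed rule. Fix $a\le\Xi$, and let $v$ be the $a$-th node on the list, if it exists.

For (G1), condition on the history through step $\tau(v)$. This determines $v$, and hence the label. An element of the label can join later only if it is still unprobed and is active. The number of such elements is binomial with mean at most $pm\le4\theta m$.

For (G2), also fix a pass and a position among the $1/\theta$ windows of that pass. Condition on the history through step $\tau(v)$ or through the last step before that pass, whichever is later. This determines both $v$ and $W$. If $v$ is light for $W$, then the number of unprobed active elements of $P_v\cap W$ is binomial with mean at most $2\theta Mp=4\theta m$. Every element counted in (G2) is one of these.

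In each case the count reaches $\gamma m$ with probability at most $(4\mathrm e\theta/\gamma)^{\gamma m}\le \mathrm e^{-\gamma m}$. The number of cases is at most
$$\Xi\,(1+R/\theta)=O(m^{\kappa+1}R^{\kappa+3}\nu)=O(m^{\kappa+1})\,\mathrm e^{\gamma m/2},$$
and a union bound finishes the proof. ∎

The rest of the argument is deterministic.

*Proof of Lemma 3.* Assume that (G1) and (G2) hold. Take any root-to-leaf path $v_0,\dots,v_D$, with trail $H$. Let $A_i\subset P_{v_i}$ be the label of the edge $v_iv_{i+1}$, and let $\tau_i=\tau(v_i)$. Call an element of $S\cap A_i$ that joined at step $t$

- *early* if $t\le\tau_i$;
- *middle* if $\tau_i<t<\tau_{i+1}$;
- *late* otherwise, in which case $t\ge\tau_{i+1}$.

By (F1), $A_i$ has at most $\kappa+1$ early elements. By (G1) applied to $v_{i+1}$, it has at most $\gamma m+1$ late elements. It remains to count the middle elements. Observe that if $i<i'$, then all middle elements of $A_i$ join before all middle elements of $A_{i'}$.

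For a window $W$, let $I(W)$ be the set of indices $i$ such that a middle element of $A_i$ joins in $W$. Call an index *exceptional* if it is the smallest or the largest member of some nonempty $I(W)$.

We first show that there are few exceptional indices. List all middle elements in the order in which they join. Along this list, neither the level nor the pass ever decreases, so fewer than $2R$ pairs (level, pass) occur. The path has one block on each level, so each pair accounts for at most $1/\theta$ windows. Thus at most $4R/\theta=\gamma D$ indices are exceptional.

Now let $i$ be a non-exceptional index, and suppose that a middle element of $A_i$ joins in $W$. Then $I(W)$ contains indices $i'<i<i''$. This has two consequences.

1. All middle elements of $A_i$ lie in the block of $W$, and they join between two steps at which elements join in $W$. So they all join in $W$.
2. A middle element of $A_{i'}$ joins in $W$ at some step $t<\tau_{i'+1}\le\tau_i$. At the end of that step, $S$ meets the block of $v_i$, and $W$ is a window of the current pass. Since $t<\tau_i$, the node $v_i$ is not flagged at step $t$. By (F2), it is light for $W$.

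By (G2), $A_i$ has fewer than $\gamma m$ middle elements. Summing over all indices, for large $m$,
$$|S\cap H|\le\gamma D\cdot m+D(\kappa+2+2\gamma m)\le4\gamma\Lambda.\qquad∎$$

## 4 Lower Bounds

We now put objectives on the labyrinth (Section 4.1) and then choose the prices (Section 4.2). Fix a small $\eta\in(0,1)$, take $\gamma\le\eta^2/16$, and let $m$ be large. Define
$$\phi_1(x)=1-\mathrm e^{-x},\qquad\phi_2(x)=\frac x{1+x}.$$
Both functions are increasing and concave, and $\phi_1\ge\phi_2$.

### 4.1 Obtaining an objective

For an element $e$, let $\mathrm{anc}(e)$ be the union of the labels on the path from the root to the node that opens the block of $e$. This set is contained in a trail, and has exactly $k$ elements on each level before that of $e$. If a path with trail $H$ opens the block of $e$, then $\mathrm{anc}(e)$ is the part of $H$ on those earlier levels.

**Lemma 5.** *There are weighted coverage functions $f_1,f_2$ on $\mathcal N$ such that, for $i=1,2$:*

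*(i) $f_i(S)\le\min\{1,|S|/\Lambda\}$ for every $S$;*

*(ii) $f_i(H)\ge1-\eta$ for every trail $H$;*

*(iii) $f_i(S)\le\phi_i(|S|/\Lambda)+\eta$ for every scattered $S$, where for $i=2$ we also require $S\in\mathcal I_{\rm path}$.*

*Proof.* **The function $f_1$.** Let $w=(1-\eta/2)/\Lambda$ and $u_0=1$. For $0\le j<R$, put
$$\pi_j=w/u_j,\qquad u_{j+1}=u_j(1-\pi_j)^k.$$
By induction, $u_j\ge1-jkw\ge\eta/2$, and so $\pi_j\le2/(\eta\Lambda)$. Using $(1-\pi)^k\le1-k\pi+(k\pi)^2/2$ and $kw\le1/R$, we also get $u_{j+1}\le u_j-kw+1/(\eta R^2)$. Hence $u_R\le\eta/2+o(1)$.

The universe is $\{0,1\}^{\mathcal N}$, with the product measure in which $\omega_e=1$ with probability $\pi_j$ when $e$ has level $j$. The element $e$ covers
$$C_e=\{\omega:\ \omega_e=1,\text{ and }\omega_{e'}=0\text{ for all }e'\in\mathrm{anc}(e)\}.$$
This set has weight $\pi_ju_j=w$, which gives (i).

Suppose that some element of a trail $H$ has bit $1$. Then any such element of smallest level covers $\omega$. So $f_1(H)=1-u_R$, which gives (ii).

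For (iii), let $S$ be scattered and let $x=|S|/\Lambda$. For $e\in S$, enlarge $C_e$ to
$$C'_e=\{\omega:\ \omega_e=1,\text{ and }\omega_{e'}=0\text{ for all }e'\in\mathrm{anc}(e)\setminus S\}.$$
We have dropped at most $4\gamma\Lambda$ conditions. They hold simultaneously with probability at least $1-4\gamma\Lambda\cdot2/(\eta\Lambda)\ge1-\eta/2$. Hence
$$\Pr[C'_e]\le w/(1-\eta/2)=1/\Lambda.$$
After we complement the bits outside $S$, all the events $C'_e$ with $e\in S$ are increasing. The Harris inequality, applied to their complements, gives
$$1-f_1(S)\ge(1-1/\Lambda)^{|S|}\ge \mathrm e^{-x}\,\mathrm e^{-x/(\Lambda-1)}\ge \mathrm e^{-x}-\frac1{\Lambda-1}.$$
This proves (iii) for $f_1$.

**The function $f_2$.** Let $\pi=1/(k\sqrt R)$ and $\rho=(1-\pi)^k$. Then
$$\lambda:=\frac{1-\rho}{k\pi}$$
is at most $1$ and tends to $1$. Also $\rho\to1$ and $R(1-\rho)\to\infty$.

A point of the universe is a pair $(J,\omega)$. Here $J$ is a uniformly random level, and the bits $\omega_e$ are independent and equal to $1$ with probability $\pi$. An element $e$ covers $(J,\omega)$ if

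- its level is at least $J$,
- $\omega_e=1$, and
- $\omega_{e'}=0$ for all $e'\in\mathrm{anc}(e)$ of level at least $J$.

Let $g(S)$ be the probability that $S$ covers the point, and set $f_2=\lambda g$.

An element $e$ of level $j$ has
$$g(\{e\})=\frac1R\sum_{J=0}^{j}\pi\rho^{j-J}\le\frac{\pi}{R(1-\rho)}=\frac1{\lambda\Lambda},$$
which gives (i). A trail $H$ has
$$g(H)=\frac1R\sum_{J=0}^{R-1}(1-\rho^{R-J})\ge1-\frac1{R(1-\rho)}=1-o(1),$$
which gives (ii).

For (iii), let $S$ be scattered and contained in the blocks of a path with trail $H$. Put $S'=S\setminus H$ and $x=|S|/\Lambda$. By (i) and subadditivity, $f_2(S)\le g(S')+4\gamma$.

For the analysis, extend $H$ by infinitely many dummy levels, each with $k$ fresh bits. Let $G$ be the least $\ell\ge1$ such that $H$ has a bit equal to $1$ on level $J+\ell-1$. Then $G$ is independent of $J$, and $\Pr[G=\ell]=(1-\rho)\rho^{\ell-1}$.

Among the elements of $S'$, only those on levels $J,\dots,J+G-1$ can cover the point. Let $Y$ be their number. Their bits are independent of $(J,G)$, and $\mathbf E[Y\mid G]\le G|S|/R=kGx$. By Jensen's inequality,
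$$1-g(S')\ge\mathbf E(1-\pi)^Y\ge\mathbf E\rho^{Gx}=\frac{(1-\rho)\rho^x}{1-\rho^{1+x}}\ge\frac{\rho^x}{1+x}\ge\frac1{1+x}-\ln\frac1\rho.$$
The last two steps use $1-\rho^{1+x}\le(1+x)(1-\rho)$ and $\rho^x\ge1-x\ln(1/\rho)$. Thus $f_2(S)\le\phi_2(x)+4\gamma+o(1)$, which proves (iii). ∎

Let *Instance 1* be the unconstrained labyrinth with objective $f_1$. Let *Instance 2* be the labyrinth with objective $f_2$ and outer constraint $\mathcal I_{\rm path}$. For any strategy, write
$$\sigma=\mathbf E|S|/\Lambda=p\,\mathbf E|P|/\Lambda.$$

**Lemma 6.** *On Instance $i$, every $R$-pass strategy has value at most $\phi_i(\sigma)+2\eta$.*

*Proof.* We claim that $f_i(S)\le\phi_i(|S|/\Lambda)+\eta$ with probability $1-o(1)$. If $S$ is scattered, this is Lemma 5(iii). If $|S|\ge\Lambda/\gamma$, it follows from $f_i\le1$ and $\phi_i(1/\gamma)\ge1-\gamma$. By Lemma 3, one of these cases occurs with probability $1-o(1)$. Now take expectations, and use $f_i\le1$ and the concavity of $\phi_i$. ∎

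### 4.2 Obtaining the prices

Definition 1 compares against $\mathsf{Opt}$ rather than Walk, so we must locate the value and the cost of $\mathsf{Opt}$ separately. The next lemma does so for every choice of optimal strategy.

**Lemma 7.** *Let $c\in(0,1)$ and $q\in(0,1]$. Suppose that every strategy on an instance satisfies $\mathsf{val}\le1$ and $\mathsf{cost}\ge c(\mathsf{val}-1+q)$. Suppose also that some strategy has profit at least $1-qc-2\eta$. Then for $\alpha,\beta\ge0$, every $(\alpha,\beta)$-approximation has profit at least*
$$\alpha-\beta qc-2\eta\Big(\frac\alpha{1-c}+\beta\Big).$$

*Proof.* We have $\mathsf{val}(\mathsf{Opt})-\mathsf{cost}(\mathsf{Opt})\ge1-qc-2\eta$. Together with $\mathsf{val}(\mathsf{Opt})\le1$, this gives $\mathsf{cost}(\mathsf{Opt})\le qc+2\eta$. Together with the lower bound on the cost, it gives $\mathsf{val}(\mathsf{Opt})\ge1-2\eta/(1-c)$. Substitute both bounds into Definition 1. ∎

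#### 4.2.1 Lower bounds of Theorems 1 and 2, and Corollary 1

*Proof.* Take Instance $i$. Let $c=\phi_i'(\beta)\in(0,1)$, and give every element the price $cp/\Lambda$. Then every strategy has cost $c\sigma$. By Lemma 5(i), it has value at most $\min\{1,\sigma\}$. By Lemmas 2 and 5(ii), Walk has value at least $1-2\eta$ and cost at most $c$.

Lemma 7 therefore applies with $q=1$, and an $(\alpha,\beta)$-approximation has profit at least $\alpha-\beta c-O(\eta)$. The implied constant depends only on $\alpha$ and $\beta$. On the other hand, by Lemma 6 and concavity, an $R$-pass strategy has profit at most
$$\phi_i(\sigma)-c\sigma+2\eta\le\phi_i(\beta)-c\beta+2\eta.$$
For small $\eta$, these bounds are incompatible with $\alpha=\phi_i(\beta)+\epsilon$. In view of (1), this proves the lower bound of Theorem 1, and that of Theorem 2 for $\beta\le1$.

Now set all prices to zero instead, and add the outer constraint $|P|\le(1+\eta)\Lambda/p$. Every strategy has $\sigma\le1+\eta$, so an $R$-pass strategy has value at most $\phi_i(1)+3\eta$. By Lemma 2, Walk still has value at least $1-2\eta$ when it is cut off at this number of probes. The ratio is thus at most $\phi_i(1)+O(\eta)$. Taking $i=1$ gives Corollary 1. Taking $i=2$ gives the lower bound of Theorem 2 for $\beta>1$. ∎

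#### 4.2.2 Lower bound of Theorem 3

*Proof.* Let $q=1/\beta$ and $c=q/\mathrm e$. Take Instance 1 with prices $cp/\Lambda$. Add one element $e_0$ that has price zero, is active with probability $1-q$, and covers the whole universe. It arrives last. We continue to count only labyrinth elements in $\sigma$.

Every strategy has cost $c\sigma$ and value at most $\min\{1,1-q+\sigma\}$. The strategy that first probes $e_0$, and runs Walk only if $e_0$ is inactive, has profit at least $1-qc-2\eta$. By Lemma 7 and $\beta q=1$, an $(\alpha,\beta)$-approximation has profit at least $\alpha-q/\mathrm e-O(\eta)$.

A strategy that follows the arrival order acts on the labyrinth independently of whether $e_0$ is active. By Lemma 6, its profit is at most
$$1-q+q\big(\phi_1(\sigma)+2\eta-\sigma/\mathrm e\big)\le1-2q/\mathrm e+2\eta,$$
since $\phi_1(\sigma)-\sigma/\mathrm e$ is maximized at $\sigma=1$. For small $\eta$, these bounds are incompatible with $\alpha=1-q/\mathrm e+\epsilon$. ∎

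## 5 Matching Strategies

It remains to prove the positive halves of the theorems. Write $v^*=\mathsf{val}(\mathsf{Opt})$. Both strategies below have cost at most $\beta\,\mathsf{cost}(\mathsf{Opt})$, so we only need to bound their values.

### 5.1 No constraints

**Scaled-Probing.** Let $y_e$ be the probability that $\mathsf{Opt}$ probes $e$. Probe each $e$ independently with probability $\min\{1,\beta y_e\}$.

**Lemma 8.** *If $\beta\le1$, Scaled-Probing has value at least $(1-\mathrm e^{-\beta})v^*$. If $\beta>1$, it has value at least $(1-\frac1{2\beta})v^*$, and at least $(1-\frac1{\mathrm e\beta})v^*$ when $f$ is a weighted coverage function.*

*Proof.* Let $X=\{e:\beta y_e>1\}$ and $B=X\cap\mathcal A$. For $e\notin X$, put $z_e=p_ey_e$. For $t\ge0$, let $T_t$ contain each $e\notin X$ independently with probability $1-\mathrm e^{-tz_e}$, independently of $\mathcal A$ and $\mathsf{Opt}$. Define
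$$a(t)=\mathbf Ef(B\cup T_t),\qquad h(t)=\mathbf Ef(T_t).$$
The solution of Scaled-Probing contains $B$. It also contains each $e\notin X$ independently with probability $\beta z_e\ge1-\mathrm e^{-\beta z_e}$. Its value is therefore at least $a(\beta)$.

Differentiating gives
$$h'(t)=\sum_{e\notin X}z_e\mathbf Ef_{T_t}(e),\qquad a'(t)=\sum_{e\notin X}z_e\mathbf Ef_{B\cup T_t}(e).$$
So $a$ is non-decreasing and concave. Also $h\le a$ and $h(0)=0$.

Let $O$ be the part of the solution of $\mathsf{Opt}$ outside $X$. Then $\Pr[e\in O]=z_e$, and $O$ is independent of $T_t$. By monotonicity and submodularity,
$$v^*\le\mathbf Ef(B\cup T_t\cup O)\le a(t)+\mathbf E\sum_{e\in O}f_{T_t}(e)=a(t)+h'(t).\tag{2}$$

If $\beta\le1$, then $X=\emptyset$ and $a=h$. Integrating (2) gives $a(\beta)\ge(1-\mathrm e^{-\beta})v^*$.

Let $\beta>1$. We may assume that $a(0)\le v^*$. The function $u=\max\{0,v^*-a\}$ is convex, and $u\le h'$ by (2). Let $t_0$ be the largest $t\le2\beta$ with $a(t)\le v^*$. Then
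$$2\beta\,u(\beta)\le\int_0^{2\beta}u=\int_0^{t_0}u\le h(t_0)\le a(t_0)\le v^*.$$
Hence $a(\beta)\ge(1-\frac1{2\beta})v^*$.

Finally, suppose that $f$ is a weighted coverage function, and fix a point of the universe. Let $q$ be the probability that $B$ does not cover it. Let $z$ be the minimum of $q$ and the sum of $z_e$ over the elements $e\notin X$ that cover it. Then $\mathsf{Opt}$ covers the point with probability at most $1-q+z$, while $B\cup T_\beta$ covers it with probability at least $1-q\mathrm e^{-\beta z}$.

With $\alpha=1-\frac1{\mathrm e\beta}$, the function
$$z\mapsto1-q\mathrm e^{-\beta z}-\alpha(1-q+z)$$
is concave. It is non-negative at $z=0$. It is also non-negative at $z=q$, because $q\mathrm e^{-\beta q}\le\frac1{\mathrm e\beta}$. It is therefore non-negative on $[0,q]$, and summing over the points proves the last claim. ∎

This completes the proofs of Theorems 1 and 3.

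### 5.2 Arbitrary outer constraints

**Simulated-Probing.** Let $b=\min\{\beta,1\}$. Run $\mathsf{Opt}$ on an independent copy $\mathcal A'$ of $\mathcal A$, without making any real probes, and let $e_1,e_2,\dots$ be the elements it selects. Keep each of them independently with probability $b$, and probe the kept elements.

The probed set is feasible, since $\mathcal I_{\rm out}$ is downward-closed.

**Lemma 9.** *Simulated-Probing has value at least $\frac b{1+b}v^*$.*

*Proof.* Let $S_t$ consist of those of $e_1,\dots,e_t$ that are kept and lie in $\mathcal A$. Let
$$U_t=S_t\cup(\{e_1,\dots,e_t\}\cap\mathcal A'),$$
and write $S$ and $U$ for the final sets.

Condition on the first $t$ steps and on $e=e_{t+1}$. Then $e$ joins $S$ with probability $bp_e$, and it joins $U$ with probability at most $(1+b)p_e$. Since $f_{S_t}(e)\ge f_{U_t}(e)\ge0$, the expected increase of $f(S_t)$ is at least $\frac b{1+b}$ times that of $f(U_t)$. Summing over $t$ gives $\mathbf Ef(S)\ge\frac b{1+b}\mathbf Ef(U)$. The set $U$ contains the simulated solution of $\mathsf{Opt}$, so $\mathbf Ef(U)\ge v^*$. ∎

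This completes the proof of Theorem 2.

## A Proof of Lemma 1

Let $Q=\lceil \mathrm e^{\gamma m/5}\rceil$ and $V=\{1,\dots,M\}\times\{1,\dots,Q\}$. Then $\nu=MQ\le \mathrm e^{\gamma m/4}$ for large $m$, and $\theta\nu$ is an integer because $\theta/p$ is. Choose the $Z$ pools independently. Each pool takes one uniformly random element from each of the $M$ rows, independently across rows.

Two given pools agree in at least $\kappa$ rows with probability at most $(M/Q)^\kappa$. Since $\kappa\gamma\ge16\zeta$, property (a) fails with probability at most
$$Z^2(M/Q)^\kappa\le M^\kappa\exp(2\zeta m-\kappa\gamma m/5)\le M^\kappa \mathrm e^{-\zeta m}=o(1).$$

Now fix $W$ with $|W|=\theta\nu$. The size of the intersection of a pool with $W$ is a sum of independent Bernoulli variables with mean $\theta M$. It exceeds $2\theta M$ with probability at most $\mathrm e^{-\theta M/3}$. This is at most $\mathrm e^{-4\zeta m/3}$, because $\zeta\le\theta/(2p)$.

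Take a union bound over $W$ and over all choices of $\nu$ pools. Property (b) fails with probability at most
$$2^\nu Z^\nu \mathrm e^{-4\zeta m\nu/3}\le\big(2\mathrm e^{-\zeta m/3}\big)^\nu=o(1).$$
For large $m$, both properties therefore hold with positive probability. ∎
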